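\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\nm}{\mathrel{|\!\!\sim}}
\newcommand{\df}{\mathrel{\triangleright}}
\newcommand{\Th}{\mathit{Th}}
\newcommand{\Def}{\mathit{def}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{On cumulative ways of resolving conflicts\\ between defeasible rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When defeasible rules support an inconsistency, an argument system has to
decide which rule to give up. It may look at the last rules of the arguments,
at their weakest rules, at their length, or at the number of arguments on
either side. \emph{Which ways of deciding are cumulative}; i.e., leave the
beliefs unchanged when a belief becomes a premise?

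We answer this question for skeptical reasoning with the stable extensions of
finite propositional theories. Rules carry freely assignable labels, such as
ranks. A \emph{defeat policy} is any method that judges a rule in conflict with
the undefeated rules by the labels of, and the logical relations between, these
rules, that ignores unrelated information, and that lets facts defeat rules. We
prove that
(\textit{i}) a policy is cumulative if and only if it represents the labels by
intervals on a linear scale and defeats the weakest rules of each conflict,
with quotas deciding between intervals that touch;
(\textit{ii}) a cumulative policy therefore ignores the position of a rule in
an argument, allows no accrual of reasons, and expresses only interval orders;
(\textit{iii}) a cumulative policy gives all consistent premises an extension,
and satisfies \emph{Loop} and, for rules without antecedents, \emph{Or}; and
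(\textit{iv}) normal default logic is the only policy that defeats only
rebutted last rules, satisfies \emph{Cut}, and gives all consistent premises an
extension.

\medskip\noindent
\emph{Key words:} argumentation, defeasible rules, cumulativity, preferences,
interval orders.
\end{abstract}

\section{Introduction}
Argument systems reason by chaining defeasible rules into arguments, and by
comparing the arguments that cannot be accepted together (Dung 1995; Pollock
1987; Simari \& Loui 1992; Vreeswijk 1997). Many methods of comparison have
been proposed. The best known ones use the last rules or the weakest rules of
the arguments (Modgil \& Prakken 2013). Others use the length of an argument,
or let several arguments for one proposition accrue.

Roos (2000) asked which part of an argument for an inconsistency should be
given up, and how much of the argument one has to inspect to find that part. In
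his system rules, rather than arguments, are defeated, and the rule to be
defeated is a least preferred last rule. He argues that other verdicts can be
obtained by adding rules. One of his reasons for looking at last rules only is
\emph{cumulativity} (Gabbay 1985): a proposition should have the same effect
whether it has been derived or observed. His theorem on closure properties,
however, asserts cumulativity only for theories without odd loops of defeat.

An example of Makinson (1989) shows why a restriction is needed. Take the rules
\[ \top \leadsto p \qquad\mbox{and}\qquad p \vee q \leadsto \neg p \]
without premises or preferences. The argument for $\neg p$ depends on the first
rule and cannot be used against it. So, we believe $p$, and with it $p \vee q$.
If we now observe $p \vee q$, the two rules are on a par and we no longer
believe $p$. A confirmation of our beliefs has changed them.

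We might hope to repair this by a more careful method, one that inspects the
whole argument, or all arguments together. There are infinitely many such
methods, so testing them one by one will not settle the matter. We therefore
address the following question. \emph{Which ways of resolving conflicts make an
argument system cumulative for all sets of premises and rules}?

We give a complete answer for finite propositional theories under skeptical
stable semantics. Rules carry labels, and any label may be put on any rule.
Three assumptions are made about the way in which conflicts are resolved. The
verdict on a rule depends only on the labels of, and the logical relations
between, that rule and the undefeated rules. Information in an unrelated
vocabulary makes no difference. And facts defeat rules. We do not assume that
there is a preference relation, that more arguments make a stronger case, or
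that extensions exist.

Under these assumptions, cumulativity leaves one explicit family of methods.
Each label is an interval on a linear scale, and the weakest rules of a
conflict are defeated, wherever they occur in the argument. The only further
freedom is a quota for the rules whose intervals end exactly where the interval
of the judged rule begins. In one respect this confirms Roos's position:
strength belongs to rules, and no ordering of structured arguments is needed.
In another respect it reverses his position. A cumulative method cannot even
take into account which rules are the last ones.

Section~\ref{policies} defines defeat policies. Section~\ref{last} determines
what can be achieved if only last rules are defeated. Section~\ref{graded}
presents the main theorem, and Section~\ref{properties} its consequences for
accrual, preferences and closure properties. Section~\ref{cases} deals with
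reasoning by cases. Section~\ref{related} compares the results with earlier
work, and Section~\ref{conclusion} sums up. The proofs are collected in
Appendix~A.

\section{Defeat policies} \label{policies}
Let $L$ be a propositional language with infinitely many atoms and with the
constants $\top$ and $\bot$. Classical consequence is denoted by $\vdash$ and
deductive closure by $\Th$. We fix a non-empty set $\Lambda$ of \emph{labels}.
A label holds whatever a meta-rule may use, e.g.\ the rank, the source and the
date of a norm. No structure on $\Lambda$ is given. A system without such
information has a single label.

A rule $r$ consists of an expression $\alpha_r \leadsto \beta_r$ with
$\alpha_r, \beta_r \in L$, and a label $\lambda(r) \in \Lambda$. Different
rules may have the same label. A \emph{theory} $\langle \Sigma, D \rangle$
consists of a finite set of premises $\Sigma \subseteq L$ and a finite set of
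rules $D$. We write $S + r$ for $S \cup \{r\}$.

\begin{definition}
For a set of rules $S$, let $E_\Sigma(S)$ be the smallest deductively closed
set that includes $\Sigma$ and that contains $\beta_s$ whenever it contains
$\alpha_s$ and $s \in S$.

$S$ is \emph{consistent} under $\Sigma$ if $\bot \notin E_\Sigma(S)$. A minimal
inconsistent set of rules is a \emph{conflict}.
\end{definition}

So, $E_\Sigma(S)$ consists of the propositions that have an argument using only
rules of $S$. Rules are not used in contraposition. The next definition
describes the information that may be used to resolve a conflict.

\begin{definition}
The \emph{form} of a set of rules $R$ under $\Sigma$ is the set of vectors of
truth values
\[ \{\, (m(\alpha_s), m(\beta_s))_{s \in R} \mid
   m \mbox{ is a model of } \Sigma \,\}. \]
\end{definition}

The form records every logical relation that holds, given $\Sigma$, between the
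antecedents and the consequents of $R$. In particular, it determines all ways
in which the rules of $R$ can be chained into arguments, and which subsets of
$R$ are consistent.

\begin{definition} \label{policy}
A \emph{defeat policy} is a relation $U \df_\Sigma r$, read as `$U$ defeats
$r$', between finite sets of premises $\Sigma$, finite sets of rules $U$, and
rules $r$. It may hold only if $U$ is consistent and $U + r$ is inconsistent
under $\Sigma$, and it satisfies the following conditions.
\begin{description}
\item[{\it Locality}] If a bijection from $U + r$ to $U' + r'$ preserves
labels, maps $r$ to $r'$, and maps the form of $U + r$ under $\Sigma$ to the
form of $U' + r'$ under $\Sigma'$, then $U \df_\Sigma r$ if and only if
$U' \df_{\Sigma'} r'$.
\item[{\it Irrelevance}] Let $Z$ be a set of further rules that is consistent
under $\Sigma'$. If $\Sigma'$ and $Z$ share no atom with $\Sigma$, $U$ and $r$,
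then $U \cup Z \df_{\Sigma \cup \Sigma'} r$ if and only if $U \df_\Sigma r$.
\item[{\it Facts}] If $\Sigma$ is consistent and $\{r\}$ is inconsistent under
$\Sigma$, then $\emptyset \df_\Sigma r$.
\end{description}
\end{definition}

\begin{definition}
A set $U \subseteq D$ is a \emph{stable set} of $\langle \Sigma, D \rangle$ if
$U$ is consistent under $\Sigma$ and $U \df_\Sigma r$ for every
$r \in D \setminus U$. In that case $E_\Sigma(U)$ is an \emph{extension}.

For a fixed $D$, we write $\Sigma \nm \varphi$, and say that $\varphi$ is
believed, if $\varphi$ belongs to every extension of
$\langle \Sigma, D \rangle$.
\end{definition}

A stable set consists of all undefeated rules, including those whose
antecedents have not been derived. Notice that it is a maximal consistent
subset of $D$. If there is no stable set, every proposition is believed.

\begin{definition}
A policy is \emph{cumulative} if the following axioms hold for all $D$,
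$\Sigma$, $\varphi$ and $\psi$.
\begin{description}
\item[{\it Cut}] If $\Sigma \nm \varphi$ and
$\Sigma \cup \{\varphi\} \nm \psi$, then $\Sigma \nm \psi$.
\item[{\it Cautious Monotony}] If $\Sigma \nm \varphi$ and $\Sigma \nm \psi$,
then $\Sigma \cup \{\varphi\} \nm \psi$.
\end{description}
\end{definition}

\begin{example} \label{two-policies}
Let $\succ$ be a strict partial order on $\Lambda$, let $U$ be consistent, and
let $U_r = \{ s \in U \mid \lambda(r) \not\succ \lambda(s) \}$.

In the \emph{last-rule policy}, $U \df_\Sigma r$ if and only if
$\alpha_r \in E_\Sigma(U)$ and
\[ \Sigma \cup \{ \beta_s \mid s \in U_r,\ \alpha_s \in E_\Sigma(U) \}
   \vdash \neg\beta_r . \]
For consistent premises, its stable sets are the complements of the sets of
defeated rules of Roos (2000).\footnote{Roos also allows rules that explicitly
undercut other rules. We do not. A system with such rules can be cumulative
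only if it is cumulative on the theories considered here.}

In the \emph{weakest-rule policy}, $U \df_\Sigma r$ if and only if $U_r + r$ is
inconsistent.
\end{example}

Definition~\ref{policy} allows much more than these two examples. A policy may
compare the best argument that $U$ provides for $\alpha_r$ with the best
argument against $\beta_r$. It may count steps, count arguments, or add
weights. It may even let an additional counter-argument weaken the case against
$r$.

\section{Defeating only last rules} \label{last}
A policy is called \emph{rebutting} if $U \df_\Sigma r$ implies
$\neg\beta_r \in E_\Sigma(U)$. Since $U + r$ is inconsistent, we also have
$\alpha_r \in E_\Sigma(U)$. So, a rebutting policy defeats $r$ only if $r$ is a
last rule of an argument for an inconsistency of which all other steps are
undefeated. In choosing between these last rules it may still use the whole
form. The following theorem shows that this freedom disappears once we ask for
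Cut and for the existence of extensions.

\begin{theorem} \label{reiter}
Suppose that a rebutting policy satisfies Cut and gives every theory with
consistent premises an extension. Then, for consistent $U$,
\[ U \df_\Sigma r \quad\mbox{if and only if}\quad
   \alpha_r \in E_\Sigma(U) \mbox{ and } \neg\beta_r \in E_\Sigma(U). \]
\end{theorem}

This is the last-rule policy without preferences. For consistent premises, its
extensions are those of the normal defaults
$\frac{\alpha_r : \beta_r}{\beta_r}$. It does have both properties (Reiter
1980; Makinson 1989), so the theorem characterizes normal default logic. Since
this policy ignores the labels, a rebutting policy that expresses any
preference must give up Cut or the existence of extensions.

\section{Graded policies} \label{graded}
We will now describe the cumulative policies. The strength of a label is given
by an interval, so that it need not be known precisely. A rule cannot be
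defeated with the help of a rule that is definitely weaker. If the interval of
a helping rule ends exactly where that of the judged rule begins, the number of
such helpers may matter.

\begin{definition} \label{grading}
A \emph{grading} consists of
\begin{itemize}
\item a linearly ordered set $I$;
\item points $\ell(a) \leq u(a)$ of $I$ for every label $a$; and
\item for every $i \in I$, a \emph{quota} $\mathcal{Q}_i$: a non-empty set of
finite multisets of labels that is closed under taking sub-multisets.
\end{itemize}
A label $b$ is \emph{below} $a$ if $u(b) < \ell(a)$. It \emph{touches} $a$ if
$\ell(b) < u(b) = \ell(a)$.

A multiset of labels \emph{suffices against} $a$ if none of its members is
below $a$, and the members that touch $a$ form a multiset in
$\mathcal{Q}_{\ell(a)}$.
\end{definition}

Let $\lambda(P)$ denote the multiset of the labels of the rules in $P$.

\begin{definition}
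A policy is \emph{graded} if there is a grading such that, for consistent $U$,
$U \df_\Sigma r$ if and only if there is a $P \subseteq U$ such that $P + r$ is
inconsistent under $\Sigma$ and $\lambda(P)$ suffices against $\lambda(r)$.
\end{definition}

\begin{example} \label{quota}
Let $a$ be the label of statutes and $b$ the label of guidelines. Give $a$ the
interval $[1,1]$ and $b$ the interval $[0,1]$, and let $\mathcal{Q}_1$ consist
of the multisets with at most $k$ copies of $b$. A guideline can then be
defeated through every conflict to which it belongs. A statute can be defeated
only through a conflict that contains at most $k$ guidelines. If there are
more, the fault is sought among the guidelines. For $k = 0$ statutes simply
take precedence, and for $k = \infty$ there is no preference.
\end{example}

\begin{theorem} \label{main}
Every grading defines a defeat policy, and a defeat policy is cumulative if and
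only if it is graded.
\end{theorem}

The proof that a cumulative policy is graded has two parts. The first part
deals with rules without antecedents. If a set of rules is included in no
stable set, we believe that their consequents are not all true. Adding this
belief to the premises creates a new conflict, which may not change the stable
sets. A few small theories turn this observation into conditions from which the
scale, the intervals and the quotas can be recovered. The second part shows
that two forms with the same consistent sets receive the same verdict. Here we
add rules that turn the difference between the two forms into a belief, and a
rule that reveals whether the verdict has changed.

Cumulativity has a price. In Makinson's example, with equal labels, each of the
two rules forms a stable set of a graded policy. In one of them
$\top \leadsto p$ is defeated because of what would follow from $p$. No
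contrapositive conclusion is drawn, but $p$ is withheld. By
Theorem~\ref{main}, no policy can keep $p$ in this example and be cumulative.

\section{Properties} \label{properties}
\subsubsection*{Structure and accrual}
A policy is allowed to use the whole form. A cumulative policy uses very little
of it.

\begin{corollary} \label{blind}
For a cumulative policy and a consistent set $U$ the following holds.
\begin{enumerate}
\item Whether $U \df_\Sigma r$ depends only on the labels and on which subsets
of $U + r$ are consistent.
\item $U \df_\Sigma r$ if and only if $P \df_\Sigma r$ for some $P \subseteq U$
such that $P + r$ is a conflict.
\end{enumerate}
\end{corollary}

By the first item, it does not matter whether the rules of a conflict form a
chain, a tree or separate arguments, nor which of them come last. By the second
item, conflicts that fail to defeat a rule separately also fail together, and a
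further conflict never rescues a rule. So, reasons neither accrue nor weaken
each other. The quotas count rules within one conflict. They do not count
conflicts.

\subsubsection*{Preferences}
A policy \emph{expresses} the preference $a \succ b$ if, without premises, the
rule $\top \leadsto \neg p$ with label $b$ does not defeat the rule
$\top \leadsto p$ with label $a$. An irreflexive relation $\succ$ is an
\emph{interval order} if $a \succ b$ and $c \succ d$ imply $a \succ d$ or
$c \succ b$ (Fishburn 1970).

\begin{corollary} \label{orders}
\ \begin{enumerate}
\item The preference expressed by a cumulative policy is an interval order.
\item The weakest-rule policy of a strict partial order $\succ$ is cumulative
if and only if $\succ$ is an interval order.
\item If $\succ$ is a linear order on $\Lambda$, its weakest-rule policy is the
only cumulative policy that expresses $\succ$.
\end{enumerate}
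\end{corollary}

Hence, two unrelated hierarchies, each with two levels, are already more than a
cumulative policy can express.

\begin{example}
Let the rules $r$, $s$, $t$ and $x$ have antecedent $\top$, distinct atoms as
consequents, and distinct labels. Let $\lambda(r) \succ \lambda(s)$ and
$\lambda(x) \succ \lambda(t)$ be the only preferences, and let
\[ \Sigma = \{ \neg(\beta_r \wedge \beta_s \wedge \beta_t),\
   \neg(\beta_s \wedge \beta_x),\ \neg(\beta_t \wedge \beta_x) \}. \]
The stable sets of the weakest-rule policy are $\{r,s\}$ and $\{r,x\}$. So, we
believe $\beta_r$ and $\neg(\beta_r \wedge \beta_t)$. If the latter becomes a
premise, $t$ defeats $r$ without the help of $s$. Then $\{s,t\}$ is stable and
$\beta_r$ is lost.
\end{example}

With a single label there is exactly one cumulative policy, and its stable sets
are all the maximal consistent sets. With two labels, the cumulative policies
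are those of Example~\ref{quota} and their mirror images. Both statements
follow from Theorem~\ref{main} and Lemma~\ref{families} in Appendix~A.

\subsubsection*{Extensions and closure properties}
For consequence relations in general, cumulativity does not imply the axiom
\emph{Loop} (Kraus et al.\ 1990). For defeat policies it does. It also
guarantees that an extension can be found without backtracking.

\begin{theorem} \label{loop}
Let a cumulative policy, a grading for it and a set of rules $D$ be given.
\begin{enumerate}
\item Let $\Sigma$ be consistent. Consider the rules in an order of
non-increasing $\ell(\lambda(r))$, and keep a rule if it is consistent with the
rules kept so far. The result is a stable set.
\item If $\Sigma_j \nm \varphi$ for all $\varphi \in \Sigma_{j+1}$, where
$j = 0, \ldots, n-1$ and $\Sigma_n = \Sigma_0$, then all theories
$\langle \Sigma_j, D \rangle$ have the same extensions.
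\end{enumerate}
\end{theorem}

\subsubsection*{The assumptions}
Other cumulative methods appear if the assumptions are dropped. Without Facts,
we could refuse to defeat anything, and believe $E_\Sigma(D)$. Without
Irrelevance, we could take a graded policy and suspend all its preferences
whenever some undefeated rule has a special label. This adds, as stable sets,
the maximal consistent sets that contain such a rule, and these sets do not
change when a belief becomes a premise. Finally, if rules need not be judged
one at a time against the undefeated rules, we could select the consistent sets
of largest cardinality.

\section{Reasoning by cases} \label{cases}
Suppose that arguments may distinguish arbitrary cases. From the cases $\alpha$
and $\neg\alpha$, a rule $\alpha \leadsto \beta$ then yields the implication
$\alpha \to \beta$. Conversely, this implication does the work of the rule
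within every case. So, unrestricted reasoning by cases amounts to replacing
each rule by $\top \leadsto (\alpha \to \beta)$. This is stronger than the
proposal of Roos (2000), who restricts the disjunctions that may be split.

The axiom that expresses reasoning by cases is the following one.
\begin{description}
\item[{\it Or}] If $\Sigma \cup \{\varphi\} \nm \eta$ and
$\Sigma \cup \{\psi\} \nm \eta$, then
$\Sigma \cup \{\varphi \vee \psi\} \nm \eta$.
\end{description}
Together with cumulativity it gives system {\bf P} of Kraus et al.\ (1990). The
classification remains valid for this smaller class of theories, and Or puts no
further restriction on the policy.

\begin{theorem} \label{or}
On the class of theories in which every rule has the antecedent $\top$, the
following properties of a defeat policy are equivalent.
\begin{enumerate}
\item It satisfies Cut and Cautious Monotony.
\item It agrees with a graded policy.
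\item It satisfies Cut, Cautious Monotony and Or.
\end{enumerate}
\end{theorem}

\section{Related work} \label{related}
Three lines of work are close to this paper: studies of the closure properties
of given systems, proposals based on maximal consistent sets of rules, and
axiomatic studies of priorities.

The axioms used here are due to Gabbay (1985), Makinson (1989) and Kraus et al.\
(1990). Makinson showed that default logic satisfies Cut but not Cautious
Monotony. The second part of our main proof builds on the idea of his example,
namely that a new premise can free a rule from its support. Brewka (1991)
restores cumulativity by letting a conclusion carry a record of the assumptions
behind it. That changes the language of the premises, which we keep fixed. For
particular argument systems, closure properties have been investigated by Roos
(2000), \v{C}yras \& Toni (2016), Li et al.\ (2017) and Borg \& Stra{\ss}er
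(2018). These papers give counter-examples or sufficient conditions.
Theorem~\ref{main} gives a necessary and sufficient condition for all policies
at once.

Several graded policies are known. With one label we obtain the maximal
consistent sets of hypotheses of Poole (1988) and, for rules with antecedents,
those of Makinson \& van der Torre (2001). With ranks we obtain the preferred
subtheories of Brewka (1989), and the procedure that Liao et al.\ (2019),
following Hansen (2008), call Optimization. Heyninck \& Stra{\ss}er (2021)
relate a fragment of ASPIC$^+$ to maximal consistent sets of rules. That
constructions of this kind are cumulative is familiar, and we do not claim it
as new. Our contribution is the larger family with intervals and quotas and,
above all, the proof that there is no other cumulative policy.

For rules with antecedent $\top$, the stable sets of the weakest-rule policy
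are the Pareto-optimal repairs of Staworko et al.\ (2012). Bienvenu \& Bourgaux
(2020) identify these repairs with the stable extensions of a framework with
collective attacks. Corollary~\ref{orders} and Theorem~\ref{or} determine the
partial orders on labels for which reasoning with them is cumulative.

Doyle \& Wellman (1991) transfer Arrow's impossibility theorem to the
aggregation of preferences over models. They start from orderings, whereas we
derive one. Dung (2016) formulates axioms for attack relations, and Pardo et
al.\ (2025) use these axioms to study weakest-link attacks and prioritized
default logic. Locality is similar in spirit to Dung's context independence,
although it lets the verdict depend on all undefeated rules. Irrelevance is a
version of the non-interference postulate of Caminada et al.\ (2012). Dung's
credulous cumulativity requires that an extension survives when some of its
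members become facts. It does not exclude new extensions, and for that reason
it is compatible with comparing last rules.

Finally, it is known that specific treatments of priorities can leave a theory
without an extension (Brewka \& Eiter 1999; Horty 2007). Theorem~\ref{reiter}
shows that, given Cut, this happens for every rebutting policy other than that
of Reiter (1980).

\section{Conclusion} \label{conclusion}
We have determined all defeat policies for which skeptical reasoning with
stable extensions is cumulative on finite propositional theories. They are the
graded policies. For such a policy, the two questions of Roos (2000) have a
definite answer. Any rule of an argument for an inconsistency may have to be
defeated, and the choice depends on the labels in the conflict and on nothing
else. If instead only rebutted last rules may be defeated, then Cut and the
existence of extensions leave only normal default logic.

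The results concern cumulativity for all theories, with labels that can be
assigned freely. They do not exclude that another policy is cumulative on a
restricted class of theories, such as theories without odd loops or theories in
which no two rules share a label. The corresponding classifications for
grounded and preferred semantics remain open.

\section*{Appendix A}
\setcounter{theorem}{0} \setcounter{corollary}{0}
The following consequences of the definitions are used throughout.

Equivalent sets of premises give the same forms, and hence the same stable
sets. $E_\Sigma(S)$ grows with $\Sigma$ and with $S$, and
$E_{\Sigma \cup \{\varphi\}}(S) = E_\Sigma(S)$ if $\varphi \in E_\Sigma(S)$.

Rules are \emph{generic} if each rule $s$ is $p_s \leadsto q_s$ and all atoms
$p_s, q_s$ are distinct. Every form is the form of generic rules under a single
premise over their atoms, namely the disjunction of its vectors. By Locality,
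it suffices to determine a policy for such rules and premises. We identify a
formula $\rho$ with the set of premises $\{\rho\}$.

Let $Z$ be disjoint from $R = U + r$. We call $Z$ \emph{idle} for $R$ if the
form of $R \cup Z$ is the product of the forms of $R$ and $Z$. If $Z$ is idle
for $R$ and $U \cup Z$ is consistent, then, by Locality and Irrelevance,
$U \cup Z$ defeats $r$ if and only if $U$ does.

\subsubsection*{Rebutting policies}

\begin{theorem}
Suppose that a rebutting policy satisfies Cut and gives every theory with
consistent premises an extension. Then, for consistent $U$, $U \df_\Sigma r$ if
and only if $\alpha_r \in E_\Sigma(U)$ and $\neg\beta_r \in E_\Sigma(U)$.
\end{theorem}

\begin{proof}
The `only if' part holds for every rebutting policy. For the converse, let
$D = U + r$ be generic, let $U$ be consistent under a premise $\rho$ over the
atoms of $D$, and let $p_r, \neg q_r \in E_\rho(U)$. Let $s_1, \ldots, s_k$ be
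the rules of $U$ whose antecedents are in $E_\rho(U)$, in an order in which
they can be applied. Put $\kappa_j = q_{s_1} \wedge \cdots \wedge q_{s_j}$,
with $\kappa_0 = \top$, and
\[ \sigma = \bigwedge_{j=1}^{k} (\kappa_{j-1} \to p_{s_j})
   \;\wedge\; (\kappa_k \to \rho). \]
Then $\rho \vdash \sigma$ and $E_\rho(U) = \Th(\rho \wedge \kappa_k)$. Since
$\sigma$ is consistent, $\langle \sigma, D \rangle$ has a stable set. Let $V$
be any such set.

Suppose that $V$ omits some $s_j$, and take the least such $j$. The valuation
that makes only $p_{s_1}, \ldots, p_{s_j}$ and $q_{s_1}, \ldots, q_{s_{j-1}}$
true satisfies $\sigma \wedge \kappa_{j-1}$. So, no other antecedent follows,
and $E_\sigma(V) = \Th(\sigma \wedge \kappa_{j-1}) \subseteq E_\rho(U)$. The
latter set is consistent and contains $q_{s_j}$. Hence,
$\neg q_{s_j} \notin E_\sigma(V)$, and $V$ does not defeat $s_j$.
Contradiction.

So, $V$ contains every $s_j$ and $E_\sigma(V) \supseteq E_\rho(U)$. Therefore,
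$r \notin V$, and $V = U$ by maximality. It follows that $E_\rho(U)$ is the
only extension for $\sigma$. Hence, $\sigma \nm \rho$, but not
$\sigma \nm \neg\kappa_k$. By Cut, $\langle \rho, D \rangle$ has a stable set
$W$ with $\neg\kappa_k \notin E_\rho(W)$. Since the policy is rebutting, $W$
contains every $s_j$. As before, $W = U$. Hence, $U \df_\rho r$.
\end{proof}

\subsubsection*{Graded policies are cumulative}
We write $M + N$ for the sum of two multisets, $0$ for the empty multiset, and
$a$ for the multiset with the single member $a$. Sums of sets of multisets are
taken member by member. For a rule $r$, $G_r$ abbreviates $G_{\lambda(r)}$.

\begin{lemma} \label{families}
Let a set $G_a$ of finite multisets of labels be given for every label $a$.
There is a grading in which each $G_a$ is the set of the multisets that suffice
against $a$ if and only if, for all labels $a$ and $b$:
\begin{description}
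\item[{\rm (G1)}] $0 \in G_a$, and $G_a$ is closed under taking sub-multisets;
\item[{\rm (G2)}] $G_a + a \subseteq G_a$;
\item[{\rm (G3)}] if $G_a \not\subseteq G_b$, then $G_a + G_b \subseteq G_a$.
\end{description}
In that case the sets $G_a$ are linearly ordered by inclusion, and
$G_b \subseteq G_a$ implies $G_a + b \subseteq G_a$.
\end{lemma}

\begin{proof}
Let a grading be given. (G1) is clear, and (G2) holds because $a$ is neither
below $a$ nor touches $a$. The set $G_a$ depends only on $\ell(a)$. If
$\ell(a) < \ell(b)$, every label $c$ that occurs in a member of $G_b$ has
$u(c) \geq \ell(b) > \ell(a)$. So, $c$ is neither below $a$ nor touches $a$.
Hence, $G_a + G_b \subseteq G_a$, and in particular $G_b \subseteq G_a$. It
follows that $G_a \not\subseteq G_b$ is possible only if $\ell(a) < \ell(b)$.
This gives (G3).

Now assume (G1)--(G3). Then $a \in G_a$. If $G_a \not\subseteq G_b$, then
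$G_b = 0 + G_b \subseteq G_a$, so the sets form a chain. If
$G_b \subseteq G_a$, then $G_a + b \subseteq G_a$, by (G2) if the two sets are
equal and by (G3) otherwise.

Let $I$ consist of the intersections of non-empty collections of the sets
$G_a$. These intersections again form a chain. Order $I$ by \emph{reverse}
inclusion, and put
\[ \ell(a) = G_a, \qquad u(a) = \bigcap \{ G_c \mid a \in G_c \}, \qquad
   \mathcal{Q}_i = i . \]
Since $a \in G_a$, we have $\ell(a) \leq u(a)$. Fix $a$. If $b$ is below $a$,
then $u(b) \not\subseteq G_a$, so $b \notin G_a$ and no member of $G_a$
contains $b$. If $b$ is neither below $a$ nor touches $a$, there are two
possibilities. Either $\ell(b) = u(b) = \ell(a)$, so that $G_b = G_a$. Or
$u(b) \subsetneq G_a$, so that $b \in G_c$ for some $c$ with
$G_a \not\subseteq G_c$. In both cases $G_a + b \subseteq G_a$. Hence,
$M \in G_a$ if and only if no member of $M$ is below $a$ and the members that
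touch $a$ form a multiset in $G_a = \mathcal{Q}_{\ell(a)}$.
\end{proof}

In the next two lemmas we assume (G1)--(G3). A \emph{complex} on $D$ is a
family $\Delta$ of subsets of $D$ that is closed under taking subsets. A set
$U \in \Delta$ \emph{$\Delta$-defeats} $r$ if $P + r \notin \Delta$ for some
$P \subseteq U$ with $\lambda(P) \in G_r$. We call $P$ a \emph{witness}. The
set $U \in \Delta$ is \emph{$\Delta$-stable} if it $\Delta$-defeats every rule
of $D \setminus U$. If $\Delta$ consists of the sets that are consistent under
$\Sigma$, these are the stable sets of the graded policy.

\begin{lemma} \label{greedy}
Let $V \in \Delta$ and $X \subseteq D \setminus V$. Suppose that
$\lambda(V) \in G_x$ for every $x \in X$, and that $V$ $\Delta$-defeats every
rule outside $V \cup X$. Consider the rules $x \in X$ in an order of
non-decreasing $G_x$, and add $x$ to the current set whenever the result is in
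$\Delta$. This extends $V$ to a $\Delta$-stable set.
\end{lemma}

\begin{proof}
The current set $W$ satisfies $\lambda(W) \in G_x$ for every $x \in X$ that has
not yet been considered. Indeed, if $x$ is added, then
$\lambda(W + x) \in G_x$ by (G2), and $G_x$ is included in the sets of all
later rules. If $x$ is not added, $W$ is a witness against $x$. Witnesses
remain subsets of the final set.
\end{proof}

\begin{lemma} \label{shrink}
Let $\Delta' \subseteq \Delta$ be complexes on $D$.
\begin{enumerate}
\item[{\rm (a)}] A $\Delta$-stable set that belongs to $\Delta'$ is
$\Delta'$-stable.
\item[{\rm (b)}] If every $\Delta$-stable set belongs to $\Delta'$, then every
$\Delta'$-stable set is $\Delta$-stable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A witness for $\Delta$ is a witness for $\Delta'$.

(b) Suppose that $U$ is $\Delta'$-stable but not $\Delta$-stable. Among the
rules $r \notin U$ that $U$ does not $\Delta$-defeat, take one with the
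smallest $G_r$. There is a $P \subseteq U$ with $\lambda(P) \in G_r$ and
$P + r \notin \Delta'$.

Let $H = \{ x \in D \mid G_x \subsetneq G_r \}$. For $x \in H \cap U$, put
$P_x = \{x\}$. For $x \in H \setminus U$, let $P_x \subseteq U$ be a witness
against $x$ in $\Delta$, which exists by the choice of $r$. In both cases
$\lambda(P_x) \in G_x$. Let $P' = P \cup \bigcup_{x \in H} P_x$. By (G3) and
(G1), $\lambda(P') \in G_r$. Since $U$ does not $\Delta$-defeat $r$, the set
$V = P' + r$ belongs to $\Delta$, and $\lambda(V) \in G_r$ by (G2).

Put $X = D \setminus (V \cup H)$. Every $x \in X$ has $G_r \subseteq G_x$.
Every rule $x$ outside $V \cup X$ belongs to $H \setminus U$ and has the
witness $P_x \subseteq V$. By Lemma~\ref{greedy}, $V$ is included in a
$\Delta$-stable set. This set belongs to $\Delta'$, and therefore so does
$P + r$. Contradiction.
\end{proof}

\subsubsection*{Cumulative policies on flat theories}
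From here until the proof of Theorem~\ref{main}, $\df$ is a cumulative policy.
In Lemmas~\ref{prune}--\ref{flat}, every rule $s$ is $\top \leadsto q_s$, the
atoms $q_s$ are distinct, and premises contain no other atoms. Cumulativity is
used only for such theories.

A theory of this kind is \emph{flat} if its premise is a conjunction of
formulas $\neg \bigwedge_{s \in S} q_s$ for some non-empty sets of rules $S$.
We say that these sets have been \emph{declared}. A set of rules is then
inconsistent if and only if it includes a declared set. The form of the rules
of a flat theory is called flat as well. So, a non-empty form is flat if all
antecedents are true in each of its vectors, and the form is closed under
making consequents false. For $U \subseteq D$, let
\[ \chi_U = \bigwedge_{s \in U} q_s \wedge
   \bigwedge_{s \in D \setminus U} \neg q_s . \]

\begin{lemma} \label{prune}
Let $\rho' \vdash \rho$. If $\chi_U \vdash \rho'$ for every stable set $U$ of
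$\langle \rho, D \rangle$, then $\langle \rho, D \rangle$ and
$\langle \rho', D \rangle$ have the same stable sets. In particular, every flat
theory has a stable set, and its stable sets do not change if we declare sets
that are included in none of them.
\end{lemma}

\begin{proof}
If $U$ is a maximal consistent set, its extension is $\Th(\chi_U)$. So, a set
$U$ is stable if and only if $\neg\chi_U$ is not believed. The assumption says
that $\rho \nm \rho'$. By cumulativity, $\rho$ and $\rho'$ give the same
beliefs, and hence the same stable sets.

If a flat theory had no stable set, we could take $\rho' = \chi_\emptyset$. But
$\emptyset$ is stable for $\chi_\emptyset$ by Facts. The last claim is the case
in which $\rho'$ is $\rho$ with the new declarations.
\end{proof}

Declaring a set in this way will be called \emph{pruning} it.

Let $V$ be a consistent set in a flat theory, and let $x \notin V$ have the
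label $a$. The \emph{opposition} of $x$ in $V$ is the family $C$ of all
$P \subseteq V$ for which $P + x$ has been declared. The rules of $V$ that
occur in no minimal member of $C$ are idle for the remaining rules of $V + x$.
Hence, whether $V$ defeats $x$ depends only on $a$ and on the minimal members
of $C$, up to a renaming of rules that preserves labels. We write $\Def_a(C)$
if it does. Every finite family $C$ of finite sets of rules is an opposition in
some flat theory. Notice that $\Def_a(\emptyset)$ fails, and that
$\Def_a(\{\emptyset\})$ holds by Facts.

\begin{lemma} \label{single}
$\Def_a(C)$ holds if and only if $\Def_a(\{P\})$ holds for some $P \in C$.
\end{lemma}

\begin{proof}
We establish four claims. In each of them $r$, $r'$, $w$ and $x$ are new rules
with the label $a$.

\smallskip
\emph{Claim 1. If $\Def_a(C)$ fails, then $\Def_a(C \cup \{\{w\}\})$ holds.}

Let $U = \bigcup C$, and let $U', C'$ be a disjoint copy of $U, C$. Declare
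$P + r$ for $P \in C$, $P' + r'$ for $P' \in C'$, and $\{r, r'\}$. This theory
has a stable set $V$. It omits $r$ or $r'$, and by symmetry we may assume that
it omits $r$. The rules of $U$ occur only in declared sets that contain $r$, so
$U \subseteq V$ by maximality. The opposition of $r$ in $V$ is therefore $C$ or
$C \cup \{\{r'\}\}$. Since $V$ defeats $r$, it is the latter.

\smallskip
\emph{Claim 2. If $\Def_a(C)$ fails, then
$\Def_a(\{ P + w \mid P \in C \})$ fails.}

Let $U = \bigcup C$. Declare $\{w, x\}$ and, for every $P \in C$, the sets
$P + w + r$ and $P + x$. Suppose that a stable set $V$ includes $P + r$ for
some $P \in C$. Then $V$ omits $w$ and $x$. Every declared set contains one of
these two rules, so $V = U + r$. The opposition of $x$ in $V$ is $C$, and $x$
is not defeated. Contradiction.

Hence, we may prune all sets $P + r$ with $P \in C$. After pruning, the
opposition of $r$ in $U + w$ has the same minimal members as $C$, so $U + w$ is
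not stable. Therefore, it was not stable before. It did defeat $x$, by Claim~1.
So, it did not defeat $r$, whose opposition was $\{ P + w \mid P \in C \}$.

\smallskip
\emph{Claim 3. If $\Def_a(C)$ holds, then $\Def_a(C \cup \{P\})$ holds.}

Suppose not. Let $U = P \cup \bigcup C$. Make a copy $U'$ of $U$ in which the
rules of $P$ are kept and all other rules are replaced by new ones with the
same labels. Let $C'$ be the corresponding copy of $C \cup \{P\}$; so
$P \in C'$. Declare $Q + r$ and $Q + x$ for every $Q \in C$, and $Q + r + x$
for every $Q \in C'$.

Suppose that a stable set $V$ includes $P + r$. Then $V$ omits $x$ and includes
no member of $C$. The rules of $U' \setminus P$ occur only in declared sets
that contain $x$, so $U' \subseteq V$. The opposition of $x$ in $V$ is
therefore $\{ Q + r \mid Q \in C' \}$. By Claim~2, $x$ is not defeated.
Contradiction.

Hence, we may prune $P + r$. Before pruning, both $r$ and $x$ have the
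opposition $C$ in $U \cup U'$, so this set is stable. After pruning, $r$ has
the opposition $C \cup \{P\}$, so it is not stable. Contradiction.

\smallskip
\emph{Claim 4. If $\Def_a(C \cup \{P\})$ holds and $\Def_a(\{P\})$ fails, then
$\Def_a(C)$ holds.}

Let $U = P \cup \bigcup C$. Declare $Q + r$ for every $Q \in C$, and $Q + x$
for every $Q \in C \cup \{P\}$. A consistent set that includes $P + r$ omits
$x$ and includes no member of $C$. The opposition of $x$ in it is $\{P\}$, so
it is not stable. Hence, we may prune $P + r$. After pruning, $r$ and $x$ both
have the opposition $C \cup \{P\}$ in $U$, so $U$ is stable. Therefore, $U$ was
stable before, when $r$ had the opposition $C$.

\smallskip
Repeated use of Claim~3 gives the `if' part of the lemma. If $\Def_a(C)$ held
while $\Def_a(\{P\})$ failed for all $P \in C$, repeated use of Claim~4 would
give $\Def_a(\emptyset)$, which is impossible.
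\end{proof}

\begin{lemma} \label{flat}
The sets $G_a = \{ \lambda(P) \mid \Def_a(\{P\}) \}$ satisfy {\rm (G1)--(G3)},
and $\df$ agrees with the resulting graded relation whenever the form of
$U + r$ is flat.
\end{lemma}

\begin{proof}
The agreement is Lemma~\ref{single}. We have $0 \in G_a$ by Facts. If
$P \subseteq Q$ and $\Def_a(\{Q\})$ holds, then $\Def_a(\{Q, P\})$ holds, and
$P$ is the only minimal member of this family. This gives (G1). Claim~1 with
$C = \emptyset$ gives $a \in G_a$. We next prove:
\begin{equation} \label{absorb}
\mbox{if } M \in G_a,\ M + a \notin G_b \mbox{ and } N \in G_b,
\mbox{ then } M + N \in G_a .
\end{equation}
Take disjoint sets $P$ and $Q$ with $\lambda(P) = M$ and $\lambda(Q) = N$, a
new rule $r$ with the label $a$, and a new rule $x$ with the label $b$. Declare
$(P \cup Q) + r$, $P + r + x$ and $Q + x$. A consistent set that includes
$P + r$ omits $x$ and does not include $Q$. The opposition of $x$ in it is
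$\{P + r\}$, so it is not stable. Hence, we may prune $P + r$. After pruning,
$P \cup Q$ defeats $r$ through $P$ and $x$ through $Q$. So, it was stable
before, when the opposition of $r$ was $\{P \cup Q\}$. This proves
(\ref{absorb}).

If $M \in G_a$ and $M + a \notin G_a$, then (\ref{absorb}) with $b = a$ and
$N = a$ gives a contradiction. This proves (G2).

For (G3), let $M_0 \in G_a \setminus G_b$ and $N \in G_b$. If
$M \in G_a \setminus G_b$, then $M + a \notin G_b$ by (G1), so
$M + N \in G_a \setminus G_b$ by (\ref{absorb}) and (G1). If
$M \in G_a \cap G_b$, applying this twice gives $M_0 + M + N \in G_a$. Hence,
$M + N \in G_a$ by (G1).
\end{proof}

\subsubsection*{Cumulative policies on arbitrary theories}
Let $\df^*$ be the graded relation of Lemma~\ref{flat}. It depends only on the
labels and the consistent sets. We must show that $\df$ agrees with it for
every form.

Let $R = U + r$ be generic, and let $\Delta$ be a complex on $R$ with
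$U \in \Delta$ and $R \notin \Delta$. A \emph{$\Delta$-premise} is a formula
over the atoms of $R$ under which the consistent subsets of $R$ are exactly the
members of $\Delta$. One $\Delta$-premise is
\[ \delta = \bigwedge_{s \in R} p_s \;\wedge\;
   \bigwedge_{S \subseteq R,\ S \notin \Delta} \neg \bigwedge_{s \in S} q_s , \]
which gives $R$ a flat form.

Among the labels that occur in $R$, let $\omega$ be one with the largest
$G_\omega$. By Lemma~\ref{families}, every multiset of labels that occur in $R$
belongs to $G_\omega$. Take new generic rules $y$ and $t$ with the label
$\omega$, and put
\[ \gamma = p_y \wedge (q_y \wedge p_r \to p_t) \wedge (q_y \wedge q_t \to q_r),
   \qquad \gamma^+ = \gamma \wedge (p_r \to p_t). \]
Under $\gamma$, the rules $y$ and $t$ together imitate $r$. Accordingly, for
$V \subseteq R + t + y$, let $V^\circ = (V \cap R) + r$ if $y, t \in V$, and
$V^\circ = V \cap R$ otherwise.

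\begin{lemma} \label{probe}
Let $\rho$ be a $\Delta$-premise. Under $\rho \wedge \gamma$, and also under
$\rho \wedge \gamma^+$, a set $V \subseteq R + t + y$ is consistent if and only
if $V^\circ \in \Delta$. Under both premises, $U + t$ is the only maximal
consistent subset of $R + t + y$ that omits $y$, and $U + t$ provides no
argument for $q_y$.
\end{lemma}

\begin{proof}
$E_{\rho \wedge \gamma}(V)$ contains $\rho$ and is closed under the rules of
$V^\circ$. So, $V$ is inconsistent under both premises if
$V^\circ \notin \Delta$.

Let $V^\circ \in \Delta$, and let $\varepsilon$ be a formula over the atoms of
$R$ with $\Th(\varepsilon) = E_\rho(V^\circ)$. Put
\[ \xi = \left\{ \begin{array}{ll}
 p_y \wedge \neg q_y \wedge p_t \wedge q_t & \mbox{if } y \notin V, \\
 p_y \wedge q_y \wedge p_t \wedge q_t &
   \mbox{if } y, t \in V \mbox{ and } \varepsilon \vdash p_r, \\
 p_y \wedge q_y \wedge (p_t \leftrightarrow p_r) \wedge \neg q_t &
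   \mbox{otherwise.}
\end{array} \right. \]
In the second case $r \in V^\circ$, so $\varepsilon \vdash q_r$. Hence, in all
cases $\varepsilon \wedge \xi \vdash \rho \wedge \gamma^+$. Every model of
$\varepsilon$ over the atoms of $R$ extends to a model of
$\varepsilon \wedge \xi$. So, $F = \Th(\varepsilon \wedge \xi)$ is consistent
and has the same consequences over these atoms as $\varepsilon$. Therefore, $F$
is closed under $V \cap R$. It contains $q_y$ if $y \in V$. It contains $q_t$
in the first two cases, while in the third case $t \notin V$ or
$p_t \notin F$. Hence, $E_{\rho \wedge \gamma^+}(V) \subseteq F$. So, $V$ is
consistent under both premises, and it provides no argument for $q_y$ if
$y \notin V$.

It follows that $U + t$ is a maximal consistent set. Let $V$ be any maximal
consistent set that omits $y$. Then $(V + y)^\circ \neq V^\circ$, so
$r \notin V$. Hence, $V \subseteq U + t$, and $V = U + t$.
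\end{proof}

By the lemma and the choice of $\omega$, we have $U + t \df^* y$ under both
premises.

\begin{lemma} \label{transfer}
Let $\sigma$ and $\tau$ be $\Delta$-premises with $\tau \vdash \sigma$.
\begin{enumerate}
\item[{\rm (a)}] Let $\gamma' = \gamma$, or let $\gamma' = \gamma^+$ and
$\tau \vdash p_r$. If $U \df_\tau r$ and $U + t \df_{\tau \wedge \gamma'} y$,
then $U \df_\sigma r$.
\item[{\rm (b)}] If $U \df_\sigma r$ and $U + t \df_{\sigma \wedge \gamma} y$,
then $U \df_\tau r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $U$ does not defeat $r$ under $\sigma$. Let $D = R + t + y$
and
\[ \Sigma = \{ \sigma,\ \gamma,\ q_y \to \tau \}. \]
In logical strength, $\Sigma$ lies between $\sigma \wedge \gamma$ and
$\tau \wedge \gamma$. So, its consistent sets are those of Lemma~\ref{probe}.
By making $q_y$ false, we see that $R$ has the same form under $\Sigma$ as
under $\sigma$, and that $\{t\}$ is idle for $R$. Hence, $U + t$ does not
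defeat $r$, and every stable set contains $y$. So, $\Sigma \nm q_y$. Since
$\Sigma \cup \{q_y\} \vdash \tau \wedge \gamma^+$, also
$\Sigma \nm \tau \wedge \gamma'$. The set $\Sigma \cup \{\tau \wedge \gamma'\}$
is equivalent to $\tau \wedge \gamma'$, so Cautious Monotony gives
$\tau \wedge \gamma' \nm q_y$.

Under $\tau \wedge \gamma'$, the set $R$ has the same form as under $\tau$, and
$\{t\}$ is again idle for $R$. (If $\gamma' = \gamma^+$, then $p_t$ is a fact,
because $\tau \vdash p_r$.) Hence, $U + t$ defeats both $r$ and $y$, and it is
stable. By Lemma~\ref{probe}, its extension does not contain $q_y$.
Contradiction.

\smallskip
(b) Suppose that $U$ does not defeat $r$ under $\tau$. Take two more generic
rules $z_1$ and $z_2$ with the label $\omega$. Let
$D = R \cup \{t, y, z_1, z_2\}$, let $\pi = p_{z_1} \wedge p_{z_2}$, and let
\[ \Sigma = \{ \sigma,\ \gamma,\ \pi,\ q_{z_1} \wedge q_{z_2} \to \tau \}. \]
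In logical strength, $\Sigma$ lies between $\sigma \wedge \gamma \wedge \pi$
and $\tau \wedge \gamma \wedge \pi$. Under both of these, and hence under
$\Sigma$, a set $V$ is consistent if and only if
$(V \setminus \{z_1, z_2\})^\circ \in \Delta$. So, every maximal consistent set
contains $z_1$ and $z_2$, and $\Sigma \nm \tau$.

The set $\Sigma \cup \{\tau\}$ is equivalent to
$\tau \wedge \gamma \wedge \pi$. Under this premise, the only maximal
consistent set that omits $y$ is $U \cup \{t, z_1, z_2\}$. It does not defeat
$r$, since $R$ has the same form as under $\tau$ and $\{t, z_1, z_2\}$ is idle
for $R$. Hence, $\Sigma \cup \{\tau\} \nm q_y$, and $\Sigma \nm q_y$ by Cut. Let
\[ \varphi = (q_{z_1} \vee q_{z_2}) \to q_y . \]
Then $\Sigma \nm \varphi$, and $\Sigma \cup \{\varphi\} \nm q_y$ by Cautious
Monotony.

We show that $U + t$ is nevertheless stable for $\Sigma \cup \{\varphi\}$.
Every model of $\sigma \wedge \gamma$ becomes a model of
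$\Sigma \cup \{\varphi\}$ if $\pi$ is made true and $q_{z_1}$ and $q_{z_2}$ are
made false. So, $R + t + y$ has the same form under $\Sigma \cup \{\varphi\}$
as under $\sigma \wedge \gamma$. Therefore, $U + t$ is consistent, provides no
argument for $q_y$, and defeats $y$. It also defeats $r$, because
$U \df_\sigma r$ and $\{t\}$ is idle for $R$.

It remains to consider $z_j$ for $j = 1, 2$. A model of $\sigma \wedge \gamma$
also becomes a model of $\Sigma \cup \{\varphi\}$ if $\pi$ is made true,
$q_{z_j}$ is given the value of $q_y$, and $q_{z_{3-j}}$ is made false.
Conversely, in a model of $\Sigma \cup \{\varphi\}$, give $q_y$ the value of
$q_{z_j}$. By $\varphi$, this can only change $q_y$ from true to false. So, the
result satisfies $\sigma \wedge \gamma$. Hence, the form of $U + t + z_j$ under
$\Sigma \cup \{\varphi\}$ is the form of $U + t + y$ under
$\sigma \wedge \gamma$, with $z_j$ in the place of $y$. By Locality, $U + t$
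defeats $z_j$.

So, $\Sigma \cup \{\varphi\}$ has an extension without $q_y$. Contradiction.
\end{proof}

\begin{theorem}
Every grading defines a defeat policy, and a defeat policy is cumulative if and
only if it is graded.
\end{theorem}

\begin{proof}
The relation defined by a grading satisfies Locality, because the form
determines the consistent sets. It satisfies Facts, because $0 \in G_a$. In the
situation of Irrelevance, let $S \subseteq U + r$ and $Z' \subseteq Z$. The
union of two consistent sets of formulas without common atoms is consistent,
and has no new consequences in either vocabulary. So, $S \cup Z'$ is consistent
under $\Sigma \cup \Sigma'$ if and only if $S$ is consistent under $\Sigma$.
Together with (G1), this gives Irrelevance.

Let the policy be graded and let $\Sigma \nm \varphi$. Let $\Delta$ and
$\Delta'$ consist of the subsets of $D$ that are consistent under $\Sigma$ and
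under $\Sigma \cup \{\varphi\}$ respectively. Every $\Delta$-stable set $U$ has
$E_{\Sigma \cup \{\varphi\}}(U) = E_\Sigma(U)$, so it belongs to $\Delta'$. By
Lemma~\ref{shrink}, the two theories have the same stable sets, and hence the
same extensions. So, the policy is cumulative.

Now let $\df$ be cumulative. We prove in three steps that it equals $\df^*$.
Each step is proved for all $U$, $r$ and $\Delta$, with the notation introduced
above, before the next step is taken.

\smallskip
\emph{Step 1.} Call a form \emph{loose} if it includes a flat form with the
same consistent sets. We show that $U \df^* r$ implies $U \df r$ if the form of
$U + r$ is loose.

Such a form is given by a $\Delta$-premise $\sigma$ with
$\delta \vdash \sigma$. By Lemma~\ref{flat}, $U \df_\delta r$. The premise
$\delta \wedge \gamma^+$ entails all antecedents of $U + t + y$, and the
consequents of these rules occur in it only negatively. So, it gives
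$U + t + y$ a flat form, and $U + t \df_{\delta \wedge \gamma^+} y$ by
Lemma~\ref{flat}. Lemma~\ref{transfer}(a), with $\tau = \delta$ and
$\gamma' = \gamma^+$, gives $U \df_\sigma r$.

\smallskip
\emph{Step 2.} We show that $U \df^* r$ implies $U \df r$ for every form.

Let $\rho$ be any $\Delta$-premise and put $\sigma = \rho \vee \delta$. Then
$\sigma$ is a $\Delta$-premise too. Indeed, the members of $\Delta$ remain
consistent under the weaker premise $\sigma$. If $S \notin \Delta$, there are
$s_1, \ldots, s_m \in S$ with
\[ \rho \wedge q_{s_1} \wedge \cdots \wedge q_{s_{j-1}} \vdash p_{s_j}
   \quad (1 \leq j \leq m), \qquad
   \rho \wedge q_{s_1} \wedge \cdots \wedge q_{s_m} \vdash \bot . \]
Then $\{s_1, \ldots, s_m\} \notin \Delta$, so these entailments also hold with
$\delta$ in the place of $\rho$. Hence, they hold for $\sigma$, and $S$ is
inconsistent under $\sigma$.

Suppose that $U \df^* r$. By Step~1, $U \df_\sigma r$. The form of $U + t + y$
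under $\sigma \wedge \gamma$ includes its flat form under
$\delta \wedge \gamma^+$, and by Lemma~\ref{probe} the two forms have the same
consistent sets. So, the former is loose, and Step~1, applied to $U + t$ and
$y$, gives $U + t \df_{\sigma \wedge \gamma} y$. Lemma~\ref{transfer}(b), with
$\tau = \rho$, gives $U \df_\rho r$.

\smallskip
\emph{Step 3.} We show that $U \df r$ implies $U \df^* r$.

Let $\rho$ and $\sigma$ be as in Step~2, and let $U \df_\rho r$. By Step~2,
$U + t$ defeats $y$ under $\rho \wedge \gamma$ and under
$\sigma \wedge \gamma$. Lemma~\ref{transfer}(a), with $\tau = \rho$ and
$\gamma' = \gamma$, gives $U \df_\sigma r$. Lemma~\ref{transfer}(b), with
$\tau = \delta$, then gives $U \df_\delta r$. By Lemma~\ref{flat},
$U \df^* r$.
\end{proof}

\subsubsection*{Consequences}

\begin{corollary}
For a cumulative policy and a consistent set $U$, whether $U \df_\Sigma r$
depends only on the labels and on the consistent subsets of $U + r$.
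Furthermore, $U \df_\Sigma r$ if and only if $P \df_\Sigma r$ for some
$P \subseteq U$ such that $P + r$ is a conflict.
\end{corollary}

\begin{proof}
The policy is graded, and by (G1) a witness can be reduced to a minimal one.
\end{proof}

\begin{corollary}
{\rm (1)} The preference expressed by a cumulative policy is an interval order.
{\rm (2)} The weakest-rule policy of a strict partial order $\succ$ is
cumulative if and only if $\succ$ is an interval order. {\rm (3)} If $\succ$ is
linear, its weakest-rule policy is the only cumulative policy that expresses
$\succ$.
\end{corollary}

\begin{proof}
(1) A graded policy expresses $a \succ b$ if and only if $b \notin G_a$. This
relation is irreflexive. Let $a \succ b$ and $c \succ d$. If
$G_a \subseteq G_c$, then $a \succ d$. Otherwise $G_c \subseteq G_a$, and
$c \succ b$.

(2) The weakest-rule policy of $\succ$ expresses $\succ$, so the condition is
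necessary. Let $\succ$ be an interval order, and let $G_a$ consist of the
multisets without a member $b$ such that $a \succ b$. These sets satisfy (G1)
and (G2), are closed under sums, and are linearly ordered by inclusion. So,
they satisfy (G3). They define the weakest-rule policy.

(3) If $a \succ b$, no member of $G_a$ contains $b$. If $b \succ a$, then
$a \in G_a \setminus G_b$, so $G_a + b \subseteq G_a$ by (G3). Together with
(G2), this shows that $G_a$ is the set described in (2).
\end{proof}

\begin{theorem}
For a cumulative policy: {\rm (1)} if $\Sigma$ is consistent, keeping rules
greedily in an order of non-increasing $\ell(\lambda(r))$ gives a stable set;
{\rm (2)} if $\Sigma_j \nm \varphi$ for all $\varphi \in \Sigma_{j+1}$, where
$j = 0, \ldots, n-1$ and $\Sigma_n = \Sigma_0$, then all theories
$\langle \Sigma_j, D \rangle$ have the same extensions.
\end{theorem}

\begin{proof}
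(1) By the proof of Lemma~\ref{families}, $\ell(a) \geq \ell(b)$ implies
$G_a \subseteq G_b$. Apply Lemma~\ref{greedy} with $V = \emptyset$ and $X = D$.

(2) Let $\Delta_j$ consist of the sets that are consistent under $\Sigma_j$,
and let $\Delta = \bigcup_j \Delta_j$. A $\Delta$-stable set $U$ belongs to
some $\Delta_j$, and is $\Delta_j$-stable by Lemma~\ref{shrink}(a). Hence,
$\Sigma_{j+1} \subseteq E_{\Sigma_j}(U)$. So,
$E_{\Sigma_{j+1}}(U) \subseteq E_{\Sigma_j}(U)$ and $U \in \Delta_{j+1}$. Going
around the cycle, we find that $U$ belongs to every $\Delta_j$ and that all
sets $E_{\Sigma_j}(U)$ are equal. By Lemma~\ref{shrink}, the $\Delta_j$-stable
sets are, for every $j$, exactly the $\Delta$-stable sets.
\end{proof}

\begin{theorem}
On the class of theories in which every rule has the antecedent $\top$, the
following properties of a defeat policy are equivalent: {\rm (1)} Cut and
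Cautious Monotony; {\rm (2)} agreement with a graded policy; {\rm (3)} Cut,
Cautious Monotony and Or.
\end{theorem}

\begin{proof}
Assume (1). Lemmas~\ref{prune}--\ref{flat} use only theories of this class. So,
the policy agrees with a graded policy on flat theories. Let $D = U + r$ consist
of rules $\top \leadsto q_s$, and let $\rho'$ be any consistent premise over
their atoms. Let $\rho$ be the flat premise that declares all sets that are
inconsistent under $\rho'$. Then $\rho' \vdash \rho$, the two premises have the
same consistent sets, and $\chi_V \vdash \rho'$ for every maximal consistent
set $V$. By Lemma~\ref{prune}, they have the same stable sets. Hence,
$U \df_{\rho'} r$ if and only if $U \df_\rho r$. By Locality, this gives (2).

Assume (2). Cut and Cautious Monotony follow from Theorem~\ref{main}. Let
$\Sigma \cup \{\varphi\} \nm \eta$ and $\Sigma \cup \{\psi\} \nm \eta$, let $U$
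be stable for $\Sigma \cup \{\varphi \vee \psi\}$, and let
$B = \{ \beta_s \mid s \in U \}$. If $U$ is consistent under
$\Sigma \cup \{\varphi\}$, it is stable for these premises by
Lemma~\ref{shrink}(a), so $\Sigma \cup B \cup \{\varphi\} \vdash \eta$. If it
is inconsistent, the same entailment holds trivially. Likewise,
$\Sigma \cup B \cup \{\psi\} \vdash \eta$. Hence,
$\Sigma \cup B \cup \{\varphi \vee \psi\} \vdash \eta$. This gives (3), which
implies (1).
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}\small
\item Bienvenu, M., \& C. Bourgaux. 2020. Querying and repairing inconsistent
prioritized knowledge bases: complexity analysis and links with abstract
argumentation. \emph{KR 2020}. arXiv:2003.05746.
\item Borg, A., \& C. Stra{\ss}er. 2018. Relevance in structured argumentation.
\emph{IJCAI 2018}. arXiv:1809.04861.
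\item Brewka, G. 1989. Preferred subtheories: an extended logical framework for
default reasoning. \emph{IJCAI 1989}.
\item Brewka, G. 1991. Cumulative default logic: in defense of nonmonotonic
inference rules. \emph{Artificial Intelligence} 50.
\item Brewka, G., \& T. Eiter. 1999. Preferred answer sets for extended logic
programs. \emph{Artificial Intelligence} 109.
\item Caminada, M., W. Carnielli, \& P. Dunne. 2012. Semi-stable semantics.
\emph{Journal of Logic and Computation} 22.
\item \v{C}yras, K., \& F. Toni. 2016. Properties of ABA+ for non-monotonic
reasoning. arXiv:1603.08714.
\item Doyle, J., \& M. Wellman. 1991. Impediments to universal preference-based
default theories. \emph{Artificial Intelligence} 49.
\item Dung, P. M. 1995. On the acceptability of arguments and its fundamental
role in nonmonotonic reasoning, logic programming and $n$-person games.
\emph{Artificial Intelligence} 77.
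\item Dung, P. M. 2016. An axiomatic analysis of structured argumentation with
priorities. \emph{Artificial Intelligence} 231.
\item Fishburn, P. C. 1970. Intransitive indifference with unequal indifference
intervals. \emph{Journal of Mathematical Psychology} 7.
\item Gabbay, D. 1985. Theoretical foundations for non-monotonic reasoning in
expert systems. In \emph{Logics and Models of Concurrent Systems}. Springer.
\item Hansen, J. 2008. Prioritized conditional imperatives: problems and a new
proposal. \emph{Autonomous Agents and Multi-Agent Systems} 17.
\item Heyninck, J., \& C. Stra{\ss}er. 2021. Rationality and maximal consistent
sets for a fragment of ASPIC$^+$ without undercut. \emph{Argument \&
Computation} 12.
\item Horty, J. 2007. Defaults with priorities. \emph{Journal of Philosophical
Logic} 36.
\item Kraus, S., D. Lehmann, \& M. Magidor. 1990. Nonmonotonic reasoning,
preferential models and cumulative logics. \emph{Artificial Intelligence} 44.
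\item Li, Z., N. Oren, \& S. Parsons. 2017. On the links between
argumentation-based reasoning and nonmonotonic reasoning. arXiv:1701.03714.
\item Liao, B., N. Oren, L. van der Torre, \& S. Villata. 2019. Prioritized
norms in formal argumentation. \emph{Journal of Logic and Computation} 29.
arXiv:1709.08034.
\item Makinson, D. 1989. General theory of cumulative inference. In
\emph{Non-Monotonic Reasoning}, LNAI 346. Springer.
\item Makinson, D., \& L. van der Torre. 2001. Constraints for input/output
logics. \emph{Journal of Philosophical Logic} 30.
\item Modgil, S., \& H. Prakken. 2013. A general account of argumentation with
preferences. \emph{Artificial Intelligence} 195.
\item Pardo, P., L. Yu, C. Chen, \& L. van der Torre. 2025. Weakest link,
prioritized default logic and principles in argumentation. \emph{Journal of
Logic and Computation} 35(4).
\item Pollock, J. 1987. Defeasible reasoning. \emph{Cognitive Science} 11.
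\item Poole, D. 1988. A logical framework for default reasoning.
\emph{Artificial Intelligence} 36.
\item Reiter, R. 1980. A logic for default reasoning. \emph{Artificial
Intelligence} 13.
\item Roos, N. 2000. On resolving conflicts between arguments.
\emph{Computational Intelligence} 16(3). Revised version: arXiv:2209.09838.
\item Simari, G., \& R. Loui. 1992. A mathematical treatment of defeasible
reasoning and its implementation. \emph{Artificial Intelligence} 53.
\item Staworko, S., J. Chomicki, \& J. Marcinkowski. 2012. Prioritized
repairing and consistent query answering in relational databases. \emph{Annals
of Mathematics and Artificial Intelligence} 64.
\item Vreeswijk, G. 1997. Abstract argumentation systems. \emph{Artificial
Intelligence} 90.
\end{list}

\end{document}
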